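# On the Price of Concentration in Separable Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pogodin and Lattimore (2019) gave a minimax optimal bandit algorithm whose regret is $O(\log^2(n)\log\log(n))$ when the cumulative losses of the arms are linearly separated. We determine how far this can be improved by algorithms that settle on the best arm. First, suppose an algorithm has sublinear worst-case regret and that its regret has variance $O(n^{2-\varepsilon})$ on each linearly separated bandit. We prove that it must play every suboptimal arm $\omega(\log^2 n)$ times, even when the losses are constant. Second, we show that every rate in $\omega(\log^2 n)$ is attainable, so the iterated logarithm can be replaced by any divergent function but not by a constant. Finally, we study two arms separated by $n^\beta$. For algorithms with nearly minimax regret, the optimal number of suboptimal plays is about $n^{2-2\beta}$ when $\beta>3/4$ and $n^{3/2-\beta}$ when $\beta<3/4$. The exponent is therefore discontinuous in $\beta$.

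## 1 INTRODUCTION

An adversarial bandit with $k$ arms is an infinite sequence of loss vectors $\ell_t\in[0,1]^k$, fixed before play begins. In round $t$ a randomised learner, who is not told the horizon, picks an arm $A_t$ and sees only $\ell_{tA_t}$. With $L_{ni}=\sum_{t\le n}\ell_{ti}$, the regret and its expectation are
$$\hat R_n=\sum_{t=1}^n\ell_{tA_t}-\min_i L_{ni},\qquad R_n=\mathbb E[\hat R_n].$$
The bandit is linearly separated if one arm, labelled $1$, satisfies $\liminf_n (L_{ni}-L_{n1})/n>0$ for all $i>1$.

Pogodin and Lattimore (2019, Theorem 6.3) showed that INF with forced exploration has $R_n=O(\sqrt{kn})$ on all bandits and $R_n=O(\log^2(n)\log\log(n))$ on separated ones. Since the stochastic rate is $\log n$, both extra factors look like artefacts. Their argument, however, bounds the expected number of suboptimal plays, and so it also makes the regret concentrated. We show that a guarantee of this kind requires the second logarithm and a further divergent factor.

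Our first result is quantitative. If the variance is $O(n^{2-\varepsilon})$ on each bandit with separation at least $\delta$, then on a Bernoulli bandit each suboptimal arm is played $\Omega(\varepsilon\log^2(n)/\delta^2)$ times, however large its gap. Our second result matches this bound up to a universal constant and characterises the attainable rates. Our third shows that when the separation is $n^\beta$, the same obstruction causes a polynomial jump at $\beta=3/4$.

The lower bounds concern the variance, $\mathbb E|\hat R_n|$ and the number of suboptimal plays. They do not constrain the signed expectation $R_n$ alone, and the fluctuations they exhibit may favour the learner.

**Related work.** Adversarial bandits with a gap were introduced by Seldin and Slivkins (2014), who obtained $O(\log^3 n)$ regret. For stochastic losses, anytime algorithms with adversarial guarantees have since reached $O(\log^2 n)$ (Seldin and Lugosi, 2017) and $O(\log n)$ (Zimmert and Seldin, 2021; Zhang, 2026).

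The closest lower bound is by Auer and Chiang (2016). They show that stochastic regret $O(\log^p n)$ with $p<2$ forces nearly linear regret with non-negligible probability on some adversarial bandit. For minimax algorithms this already implies nearly quadratic variance in the worst case. Their bandit depends on the horizon and its best arm changes. Their conclusion also cannot reach $p=2$, where high-probability bounds are available (Bubeck and Slivkins, 2012). Our theorem covers $p=2$ with any constant, and produces a single bandit that is linearly separated. We borrow their idea of attacking a window with little exploration, and in Appendix B their idea of paying for late detection with negative regret.

Our change of measure follows Lai and Robbins (1985) and Burnetas and Katehakis (1996), although our alternative makes the suboptimal arm worse. Chen and Lu (2026) and Wang et al. (2026) trade regret against the variance of play counts in stochastic bandits. They also chain together nearby instances, but their hard instances have vanishing gaps. Abbasi-Yadkori et al. (2018) and Zhong et al. (2021) prove related trade-offs when the learner must recommend an arm at a fixed horizon.

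## 2 NOTATION

An algorithm is a deterministic function of its observations and a random seed $\omega$. Let $Z_t(\ell,\omega)$ be its total loss in the first $t$ rounds of bandit $\ell$, so that $\operatorname{Var}[\hat R_t]=\operatorname{Var}[Z_t]$. Variances are always over the seed, with the bandit fixed. An algorithm is *no-regret* if $\sup_\ell R_n=o(n)$. The notation $\tilde O$ hides powers of $\log n$.

Let $G_{ti}=L_{ti}-L_{t1}$. A bandit is *$\delta$-separated* if $\liminf_t G_{ti}/t\ge\delta$ for all $i>1$, and *separated* if this holds for some $\delta>0$. Our algorithms do not use the label of the best arm. When a bound holds "on each" bandit of a class, its constant may depend on the bandit.

Let $T_i(n)$ count the plays of arm $i$ and let $N_n=n-T_1(n)$. On a separated bandit $|\hat R_n|\le N_n$ for large $n$, and hence
$$\operatorname{Var}[\hat R_n]\le n\,\mathbb E|\hat R_n|\le n\,\mathbb E[N_n].\tag{1}$$

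In a *stochastic bandit* $\nu=(\nu_1,\dots,\nu_k)$ all losses are independent and $\ell_{tj}\sim\nu_j$. We assume that each $\nu_j$ has finite support and that the means satisfy $0<\theta_1<\theta_j<1$ for $j>1$. This covers Bernoulli and constant losses. Put $\Delta_j=\theta_j-\theta_1$ and
$$d_{\inf}(\nu_i,\mu)=\inf\{\mathrm{KL}(\nu_i,\nu'):\nu'\text{ is a law on }[0,1]\text{ with mean at least }\mu\}.$$
The Bernoulli relative entropy is $d(p,q)$. It satisfies $p\log(1/q)-\log 2\le d(p,q)\le (p-q)^2/(q(1-q))$.

We use the following inequality of Freedman (1975). If a martingale $(M_t)$ with $M_0=0$ has increments at most $b$ and predictable quadratic variation $(V_t)$, then
$$\mathbb P(\exists t: M_t\ge x,\ V_t\le v)\le\exp\left(-\frac{x^2}{2v+2bx/3}\right).$$

## 3 LOWER BOUND FOR LINEAR SEPARATION

**Theorem 3.1.** *Let $\nu$ be a stochastic bandit, $i>1$ and $\varepsilon\in(0,2)$. Let $\delta>0$ be small enough that $\gamma=\delta/\theta_1$ satisfies $\gamma<\min_{j>1}\Delta_j$ and $\theta_i+4\gamma<1$. If a no-regret algorithm has $\operatorname{Var}[\hat R_n]=O(n^{2-\varepsilon})$ on each $\delta$-separated bandit, then*
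$$\liminf_{n\to\infty}\frac{\mathbb E_\nu[T_i(n)]}{\log^2 n}\ge\frac{\varepsilon}{16\,d_{\inf}(\nu_i,\theta_i+4\gamma)}.$$

**Corollary 3.2.** *Suppose that for some $\varepsilon>0$ a no-regret algorithm has $\operatorname{Var}[\hat R_n]=O(n^{2-\varepsilon})$ on each separated bandit. Then $\mathbb E_\nu[T_i(n)]/\log^2 n\to\infty$ for every stochastic bandit $\nu$ and every $i>1$.*

*Proof.* Mix $\nu_i$ with a point mass at $1$ of weight $p=4\gamma/(1-\theta_i)$. This shows that $d_{\inf}(\nu_i,\theta_i+4\gamma)\le-\log(1-p)$, which tends to zero with $\delta$. ∎

**Examples.** For Bernoulli arms with means in $[1/4,3/4]$ and small $\delta$, the bound in Theorem 3.1 is at least $c\varepsilon/\delta^2$ for a universal $c>0$.

The algorithms of Seldin and Lugosi (2017), Zimmert and Seldin (2021) and Zhang (2026) all violate the conclusion of Corollary 3.2. For each of them and each $\varepsilon>0$, some separated bandit therefore has $\operatorname{Var}[\hat R_n]\ge n^{2-\varepsilon}$ and $\mathbb E[N_n]\ge n^{1-\varepsilon}$ infinitely often.

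Pogodin and Lattimore ask for an algorithm with minimax regret, logarithmic stochastic regret and linear variance. None exists, even if the variance is only required to be linear asymptotically on each separated bandit.

**Remark 3.3.** The proof inserts *dips*, which are stretches where arm $i$ has zero loss. A no-regret algorithm must react to a dip, and with little exploration its reaction is erratic. We need infinitely many dips in one bandit, but an algorithm that sees a dip may explore more forever after. We therefore build each dip to be invisible along some history, and mount the next attack from that history.

For the rest of the section fix a no-regret algorithm for which the conclusion of Theorem 3.1 fails. Then there are $\lambda>0$ and a law $\nu'$ with mean at least $\theta_i+4\gamma$ such that
$$\liminf_n\frac{\mathbb E_\nu[T_i(n)]}{\log^2 n}<\lambda,\qquad a:=16\lambda\,\mathrm{KL}(\nu_i,\nu')<\varepsilon.$$
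Fix $b\in(a,\varepsilon)$. The theorem will follow from three lemmas.

**Lemma 3.4.** *There is an infinite set $\mathcal N$ of powers of two such that for $n\in\mathcal N$,*
$$\mathbb E_\nu[T_i(n)-T_i(n/2)]\le2\lambda\log n,\qquad\mathbb E_\nu[T_i(\lfloor n/\theta_1\rfloor)]\le4\lambda\log^2 n.$$

*Proof.* Let $u_j=\mathbb E_\nu[T_i(2^j)]$. By monotonicity, $u_J\le\lambda(J\log2)^2$ for infinitely many $J$. Take such a $J$ that is large. If $u_j-u_{j-1}>2\lambda j\log2$ for all $j$ with $J/2\le j\le J-\log_2(1/\theta_1)$, then $u_J\ge(3/4-o(1))\lambda J^2\log2$. This is impossible because $3/4>\log2$. So some $j$ in this range gives the first claim for $n=2^j$. The second holds because $n/\theta_1\le2^J\le n^2$. ∎

**The construction.** From now on $n\to\infty$ in $\mathcal N$. Draw a bandit $X$ from $\nu$ and independent seeds $\omega,\omega',\omega_1,\omega_2,\dots$. Let $M=\lceil\log^3n\rceil$ and call the runs on $X$ with seeds $\omega_1,\dots,\omega_M$ *ghosts*. Define
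$$t_0=\lfloor(\theta_i-\gamma)n/\theta_1\rfloor,\qquad t_1=\lfloor(\theta_i+\gamma)n/\theta_1\rfloor,$$
so that $n<t_0<t_1\le n/\theta_1$ for large $n$. Let $F$ be the set of rounds up to $t_1$ in which some ghost plays arm $i$. By Lemma 3.4, $\mathbb E|F|=O(\log^5n)$.

For $n\le s\le t_1$, let $X^s$ be $X$ with the loss of arm $i$ set to zero in the rounds $(s,t_1]\setminus F$. No ghost observes an altered entry.

Given $r\in\{0,1\}$ and $C>0$, let $B_n$ be the event that:

- **(B1)** $Z_{t_r}(X,\omega)-Z_{t_r}(X^n,\omega)\ge\gamma n/5$;
- **(B2)** if $r=1$, the run of $\omega$ on $X$ plays arm $i$ at most $8\lambda\log n$ times in $(n/2,n]$;
- **(B3)** $|L_{tj}(X)-\theta_jt|\le t^{2/3}+C$ for all $j$ and all $t\le n/2$.

**Lemma 3.5.** *For some $r$ and $C$ we have $\limsup_n\mathbb P(B_n)>0$.*

*Proof.* Let $W_r=\theta_1t_r-Z_{t_r}(X^n,\omega)$. The bandit $X^n$ is independent of $\omega$, and the expected loss of arm $i$ up to round $t_1$ is at most $\theta_in+\mathbb E|F|$. Since the algorithm is no-regret, $\mathbb E[W_1]\ge\gamma n-o(n)$. Losses are nonnegative, so $W_1\le n$ and $W_1\le W_0+2\gamma n+1$.

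Let $V$ be the event that the run of $\omega$ on $X$ plays arm $i$ more than $8\lambda\log n$ times in $(n/2,n]$. By Markov's inequality $\mathbb P(V)\le1/4$. Put $V_0=\{W_0\ge\gamma n/4\}$ and $V_1=\{W_1\ge\gamma n/4\}\setminus V$. Then
$$W_1\le n\mathbf 1_{V_0\cup V_1}+\gamma n/4+(2\gamma n+1)\mathbf 1_V.$$
Taking expectations gives $\mathbb P(V_0\cup V_1)\ge\gamma/4-o(1)$. Hence there is an $r$ with $\mathbb P(V_r)\ge\gamma/9$ infinitely often.

Every arm of $\nu$ has mean at least $\theta_1$. By Azuma's inequality, $Z_{t_r}(X,\omega)\ge\theta_1t_r-\gamma n/20$ with probability $1-o(1)$. Together with $V_r$ this implies (B1) and (B2). By Hoeffding's inequality and a union bound, we can choose $C$ so that (B3) fails with probability at most $\gamma/18$ for every $n$. ∎

Fix these values of $r$ and $C$.

**Live histories.** Let $H_m$ be the list of actions and observed losses in the first $m$ rounds of the run of $\omega$ on $X$. There are countably many possible histories. Call a history $h$ of length $m$ *live* if
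$$\limsup_n\mathbb P(B_n,\ H_m=h)>0.$$
The empty history is live by Lemma 3.5.

Let $D$ be the event that some $H_m$ is not live, and partition $D$ according to the shortest such history. The intersection of $B_n$ with each part has probability tending to zero. By dominated convergence,
$$\mathbb P(B_n\cap D)\to0.\tag{2}$$

Let $x$ be a sequence of $m$ loss vectors and $h$ a history of length $m$. The pair $(x,h)$ is *good* if $h$ is live, $x$ agrees with the losses recorded in $h$, and $G_{mj}(x)\ge\delta m$ for all $j>1$.

**Lemma 3.6.** *Every good pair $(x,h)$ of length $m$ extends to a good pair $(x',h')$ of some length $m'>m$ such that $\operatorname{Var}[\hat R_{m'}]\ge(m')^{2-b}$ on $x'$ and*
$$G_{tj}(x')\ge\delta t-4(t^{2/3}+C)\qquad\text{for all }j>1\text{ and }m<t\le m'.\tag{3}$$

*Proof.* Since $h$ is live, there is a $q>0$ such that $\mathbb P(B_n,H_m=h)\ge q$ for infinitely many $n>2m$. Restrict to these $n$ and put $m'=t_r$. Let $E$ be the event that:

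- **(E1)** $B_n\cap\{H_m=h\}$ holds, and also holds with $\omega'$ in place of $\omega$;
- **(E2)** $|F|\le\log^6n$;
- **(E3)** no interval in $[1,t_1]\setminus F$ contains a play of arm $i$ by each of the runs of $\omega$ and $\omega'$ on $X$;
- **(E4)** the history of length $m'$ of some ghost is live and extends $h$.

**Lower bounding $\mathbb P(E)$.** Given $X$ and the ghosts, the two events in (E1) are independent and equally likely. By Jensen's inequality (E1) has probability at least $q^2$. By Markov's inequality (E2) fails with probability $o(1)$.

For (E3), consider the $M+2$ exchangeable runs on $X$. Call two runs neighbours if some interval in $[1,t_1]$ contains a play of arm $i$ by each of them and by no other run. Suppose that a run plays $i$ in round $t$. A neighbour witnessed by an interval containing $t$ must, among the other runs, be the unique first to play $i$ from round $t$ onwards or the unique last to play it up to round $t$. So a run has at most $2T_i(t_1)$ neighbours. By exchangeability, (E3) fails with probability at most $2\mathbb E_\nu[T_i(t_1)]/(M+1)=o(1)$.

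For (E4), let $p(X)$ be the conditional probability given $X$ that $H_{m'}$ is live and extends $h$. If (E1) holds and $D$ does not, then $H_{m'}$ has both properties. So the probability that (E1) holds and (E4) fails is at most
$$\mathbb P(B_n\cap D)+\mathbb E[p(X)(1-p(X))^M]\le o(1)+1/M,$$
where we used (2). Altogether $\mathbb P(E)\ge q^2-o(1)$.

**The two runs disagree.** Let $n=s_0<\dots<s_J=m'$ list $n$, $m'$ and the points of $F$ between them. Write $z_j=Z_{m'}(X^{s_j},\omega)$ and $z_j'=Z_{m'}(X^{s_j},\omega')$. Suppose that $E$ occurs. Since $X^{m'}$ agrees with $X$ up to round $m'$, (B1) gives $z_J-z_0\ge\gamma n/5$. Hence $z_j-z_{j-1}\ge\gamma n/(5J)$ for some $j$.

The bandits $X^{s_{j-1}}$ and $X^{s_j}$ differ only in arm $i$ on the interval $I=(s_{j-1},s_j]\setminus F$. Moreover, $X^{s_j}$ agrees with $X$ up to round $s_j$. A seed whose run on $X$ does not play $i$ in $I$ therefore has the same run on both bandits. It follows that $\omega$ plays $i$ in $I$. By (E3), $\omega'$ does not, and so $z'_j=z'_{j-1}$. We conclude that on $E$,
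$$\max_{0\le j\le J}|z_j-z'_j|\ge\frac{\gamma n}{10J}\qquad\text{and}\qquad J\le1+\log^6n.\tag{4}$$

**Raising the losses.** If $r=0$, let $\mathbb Q=\mathbb P$. If $r=1$, the dip is long enough to destroy the separation, which we repair by making arm $i$ worse beforehand. Under $\mathbb Q$, generate $X$ round by round, drawing $X_{ti}$ from $\nu'$ whenever $t\in(n/2,n]\setminus F$. This is well defined because the ghosts choose their actions before $X_t$ is drawn. In both cases $\omega$ and $\omega'$ remain independent of $X$ and the ghosts.

Suppose that $r=1$. Let $U$ be the set of rounds in $(n/2,n]\setminus F$ in which $\omega$ or $\omega'$ plays $i$. The event $E$ does not depend on those entries $X_{ti}$ with $t\in(n/2,n]$ that none of the $M+2$ runs observes. Integrating them out gives
$$\mathbb Q(E)\ge\mathbb E\left[\mathbf 1_E\exp\left(-\sum_{t\in U}\log\frac{\nu_i(X_{ti})}{\nu'(X_{ti})}\right)\right].$$
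Membership of $U$ is predictable. Under $\mathbb P$ the summands are therefore an initial segment of a bounded i.i.d. sequence with mean $\mathrm{KL}(\nu_i,\nu')$. On $E$ we have $|U|\le16\lambda\log n$ by (B2). By Kolmogorov's maximal inequality, the probability that $E$ holds and the sum exceeds $a\log n+\log^{2/3}n$ is $o(1)$. Thus for either value of $r$,
$$\mathbb Q(E)\ge n^{-a-o(1)}.\tag{5}$$

**Fixing the bandit.** Call $X$ and the ghosts *typical* if, for every arm $j$ and $n/2<t\le t_1$, the sum $\sum_{n/2<s\le t}X_{sj}$ is within $n^{2/3}$ of the sum of its conditional means under $\mathbb Q$. By Azuma's inequality this fails with superpolynomially small probability.

By (5) we can fix a typical realisation for which $E$ has probability at least $n^{-a-o(1)}$ over $(\omega,\omega')$. In particular (B3), (E2) and (E4) hold. By (4) and the pigeonhole principle, there is a fixed $s\in\{s_0,\dots,s_J\}$ such that with probability at least $n^{-a-o(1)}$ both seeds produce $h$ and
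$$|Z_{m'}(X^s,\omega)-Z_{m'}(X^s,\omega')|\ge\gamma n/(10J).$$

Let $x'$ be $x$ followed by rounds $m+1,\dots,m'$ of $X^s$. Let $h'$ be the ghost history in (E4), which is live and agrees with $x'$. A seed that produces $h$ on $X$ also produces it on $x$, and so has the same run on $x'$ as on $X^s$. Hence on $x'$,
$$\operatorname{Var}[\hat R_{m'}]=\tfrac12\mathbb E\big[(Z_{m'}(x',\omega)-Z_{m'}(x',\omega'))^2\big]\ge n^{2-a-o(1)}.$$
This exceeds $(m')^{2-b}$ for large $n$.

**Checking the separation.** For $m<t\le n/2$, inequality (3) follows from (B3), because $G_{mj}(x)\ge\delta m$ and $\Delta_j>\delta$. It remains to show that $G_{tj}(x')\ge\delta t$ for $n/2<t\le m'$ and large $n$.

If $j\ne i$ or $t\le n$, then (B3) and typicality give $G_{tj}(x')\ge\Delta_jt-o(n)$, which suffices. For $j=i$ and $t>n$, we use typicality and (E2) to get
$$L_{ni}(x')\ge(\theta_i+2r\gamma)n-o(n),\qquad L_{m'1}(x')\le(\theta_i+(2r-1)\gamma)n+o(n).$$
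Therefore $G_{ti}(x')\ge\gamma n-o(n)$. On the other hand $\delta t\le\delta t_1\le\gamma(\theta_i+\gamma)n$, and $\theta_i+\gamma<1$. ∎

*Proof of Theorem 3.1.* The empty pair is good. Applying Lemma 3.6 repeatedly gives an infinite bandit, which is $\delta$-separated by (3). On this bandit $\operatorname{Var}[\hat R_n]\ge n^{2-b}$ infinitely often. Since $b<\varepsilon$, the hypothesis on the variance is violated. ∎

## 4 MATCHING UPPER BOUNDS

The upper bounds use the algorithm of Pogodin and Lattimore with a retuned exploration rate. Let $\hat\ell_{ti}=\mathbf 1\{A_t=i\}\ell_{ti}/P_{ti}$ and $\hat L_t=\sum_{s\le t}\hat\ell_s$. Given positive numbers $(c_t)$, sample $A_t$ from $P_t=(1-k\xi_t)\tilde P_t+\xi_t\mathbf 1$, where
$$\tilde P_t=\operatorname*{argmin}_{p}\ \langle p,\hat L_{t-1}\rangle-2\sqrt t\sum_i\sqrt{p_i},\qquad\xi_t=\min\left\{\frac1{2k},\frac1{\sqrt{kt}},\frac{c_t\log(et)}t\right\},$$
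and $p$ ranges over the probability simplex.

**Theorem 4.1.** *For any choice of $(c_t)$, this algorithm has $R_n\le9\sqrt{kn}$ on all bandits. Furthermore:*

*(a) Let $\varepsilon\in(0,2)$ and $c_t=22\varepsilon/\delta^2$. Then $\operatorname{Var}[\hat R_n]=O(n^{2-\varepsilon})$ on each $\delta$-separated bandit. On a stochastic bandit with $\varepsilon\Delta_i^2\ge\delta^2$,*
$$\limsup_{n\to\infty}\frac{\mathbb E_\nu[T_i(n)]}{\log^2n}\le\frac{11\varepsilon}{\delta^2}.$$

*(b) Let $f$ be positive with $f(n)/\log^2n\to\infty$, and let $c_t=\inf_{s\ge t}f(s)/\log^2(es)$. Then $\mathbb E[N_n^2]=O(f(n)^2)$ on each separated bandit.*

The proof is in Appendix A. Part (a) shows that Theorem 3.1 is tight up to a universal constant for the Bernoulli examples above. Part (b) gives the following characterisation.

**Corollary 4.2.** *For a positive function $f(n)=O(\sqrt n)$ the following are equivalent.*

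1. *$f(n)/\log^2n\to\infty$.*
2. *Some algorithm with $R_n\le9\sqrt{kn}$ on all bandits has $\mathbb E[N_n]=O(f(n))$ on each separated bandit.*
3. *Some no-regret algorithm has $\mathbb E|\hat R_n|=O(f(n))$ on each separated bandit.*
4. *For some $\varepsilon>0$, some no-regret algorithm has $R_n\le O(f(n))$ and $\operatorname{Var}[\hat R_n]=O(n^{2-\varepsilon})$ on each separated bandit.*

*Proof.* Theorem 4.1(b) shows that 1 implies 2. By inequality (1), 2 implies 3 and 3 implies 4. To see that 4 implies 1, apply Corollary 3.2 to the constant bandit $\ell_t=(1/3,2/3,\dots,2/3)$, on which $R_n\ge\mathbb E[T_2(n)]/3$. ∎

## 5 POLYNOMIALLY SEPARABLE BANDITS

We now weaken the separation. Throughout this section $k=2$, $G_t=L_{t2}-L_{t1}$ and $\beta\in(1/2,1)\setminus\{3/4\}$. Let $\mathcal S_\beta$ be the class of bandits with $G_t\ge t^\beta$ for all large $t$, and define
$$\alpha=\begin{cases}2-2\beta&\text{if }\beta>3/4,\\3/2-\beta&\text{if }\beta<3/4.\end{cases}$$

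**Theorem 5.1.** *For every algorithm with $\sup_\ell R_n=\tilde O(\sqrt n)$, there are a constant $p$ and a bandit in $\mathcal S_\beta$ on which $\mathbb E[N_n]\ge n^\alpha/\log^pn$ infinitely often.*

**Theorem 5.2.** *For each $\beta$ there is an algorithm with $\sup_\ell R_n=\tilde O(\sqrt n)$ and $\mathbb E[N_n]=\tilde O(n^\alpha)$ on each bandit in $\mathcal S_\beta$.*

**Remark 5.3.** The optimal exponent jumps from $1/2$ to $3/4$ as $\beta$ decreases through $3/4$. Nothing similar happens for stochastic losses with gap $n^{\beta-1}$, where $\tilde O(n^{2-2\beta})$ plays are always compatible with minimax regret (Zimmert and Seldin, 2021). The jump occurs because a clearly bad arm can be sampled only about $\sqrt n$ times, which leaves an uncertainty of about $n^{3/4}$ in its cumulative loss.

Theorem 5.2 requires a new algorithm when $\beta<3/4$ and is proved in Appendix B.

*Proof of Theorem 5.1.* Consider any sequence of $m\ge0$ loss vectors with $G_m\ge m^\beta$. For large $n$ we extend it to a length between $2n$ and $3n$, keeping $G_t\ge t^\beta$ and forcing $n^\alpha/\log^{O(1)}n$ expected plays of arm 2. Iterating this step proves the theorem.

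Let $r_n=\sqrt n\log^{p_0}n$, with $p_0$ large enough that $r_n$ bounds the worst-case regret at all horizons up to $3n$. Put
$$g=\min\{1/8,\ r_nn^{2\beta-2}\},\qquad l=\lceil6n^\beta/g\rceil.$$
Then $l=o(n)$ and $l\ge n^\alpha/\log^{p_0}n$. Append the following phases.

| Phase | Length | Loss of arm 1 | Loss of arm 2 |
|---|---|---|---|
| 0 | $\lceil5n^\beta\rceil$ | $0$ | $1$ |
| 1 | $n$ | $1/2$ | i.i.d. Bernoulli with mean $\mu$ |
| 2 | $n$ | $1/2$ | $1/2-g$ |
| 3 | $l$ | $1/2$ | $1/2-g$ |

Under $\mathbb P$ let $\mu=1/2+g$, and under $\mathbb Q$ let $\mu=1/2+g+6n^{\beta-1}$. Except with superpolynomially small probability, all partial sums in phase 1 are within $n^\beta$ of their means. In that case $G_t\ge4n^\beta-1\ge t^\beta$ throughout phases 1 and 2 under $\mathbb P$, and throughout phases 1 to 3 under $\mathbb Q$. In phase 0 the gap grows at unit speed, so $G_t\ge t^\beta$ there too.

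Let $S_j$ count the plays of arm 2 in phase $j$. By averaging over the Bernoulli losses, it suffices to show that $\mathbb E_{\mathbb P}[S_1+S_2]$ or $\mathbb E_{\mathbb Q}[S_3]$ is $\Omega(\min\{l,n^\alpha\})$.

The regret against arm 1 after phase 1 gives $g\,\mathbb E_{\mathbb P}[S_1]\le r_n+m$. When $\beta<3/4$ this implies
$$\mathbb E_{\mathbb P}[S_1]\le2n^{2-2\beta}.\tag{6}$$
When $\beta>3/4$ we are done if (6) fails. So we may assume (6) in both cases.

Under $\mathbb P$ the expected gap after phase 3 is at most $m+1-n^\beta$. The regret against arm 2 therefore gives
$$r_n\ge n^\beta-2m-1-g\,\mathbb E_{\mathbb P}[S_2+S_3],$$
and so $\mathbb E_{\mathbb P}[S_2+S_3]\ge l/7$ for large $n$. If $\mathbb E_{\mathbb P}[S_2]\ge l/14$ we are done. Otherwise $\mathbb E_{\mathbb P}[S_3]\ge l/14$. Since $S_3/l\in[0,1]$, the chain rule and data processing inequality for relative entropy give
$$d\left(\frac{\mathbb E_{\mathbb P}[S_3]}l,\frac{\mathbb E_{\mathbb Q}[S_3]}l\right)\le\mathbb E_{\mathbb P}[S_1]\;d\left(\tfrac12+g,\tfrac12+g+6n^{\beta-1}\right)=O(1),$$
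where the last step uses (6). The lower bound on $d$ in Section 2 now shows that $\mathbb E_{\mathbb Q}[S_3]=\Omega(l)$. ∎

## 6 OPEN QUESTIONS

Theorems 3.1 and 4.1 determine the coefficient of $\log^2n$ only up to a constant factor. Finding its exact value would give an analogue of the Lai–Robbins theorem for concentrated no-regret algorithms. Our proof uses finite supports to make the set of histories countable, and we do not know whether this can be avoided. Theorem 5.2 is limited to two arms. With more arms, the uncertainty about one arm affects how cheaply the others can be explored, and the optimal exponent below $\beta=3/4$ remains to be found.

## A PROOF OF THEOREM 4.1

**Worst case.** We use the standard bound for follow the regularised leader with this potential (Zimmert and Seldin, 2021; see Zhang, 2026, §3.3 for this form). For nonnegative loss estimates and every arm $j$,
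$$\sum_{t\le n}\big(\langle\tilde P_t,\hat\ell_t\rangle-\hat\ell_{tj}\big)\le2\sqrt{k(n+1)}+\sum_{t\le n}\frac1{\sqrt t}\sum_i\tilde P_{ti}^{3/2}\hat\ell_{ti}^2.$$
Since $P_t\ge\tilde P_t/2$, the last term has expectation at most $4\sqrt{kn}$. Exploration adds at most $\sum_tk\xi_t\le2\sqrt{kn}$. The total is at most $9\sqrt{kn}$.

**Estimating the gaps.** Fix $i>1$ and let $\hat G_t=\hat L_{ti}-\hat L_{t1}$. The optimality conditions give $\tilde P_{t+1,j}=(t+1)/(\hat L_{tj}+z)^2$ for some $z$ with $\hat L_{tj}+z>0$ for all $j$. Hence
$$\tilde P_{t+1,i}\le(t+1)/\hat G_t^2\qquad\text{whenever }\hat G_t>0.\tag{7}$$
The increment of the martingale $G_{ti}-\hat G_t$ in round $s$ and its conditional variance are both at most $2/\xi_s$. For $u\in(0,1]$, Freedman's inequality gives
$$\mathbb P(\hat G_t\le G_{ti}-ut)\le\exp\left(-\tfrac3{16}u^2t\min_{s\le t}\xi_s\right).\tag{8}$$

Consider a $\delta$-separated bandit and call round $t+1$ *bad* if $\hat G_t<\delta t/4$. If $\liminf_tc_t\ge c$, then $\min_{s\le t}\xi_s\ge(c-o(1))\log(t)/t$. By (8) with $u=\delta/2$, round $t$ is bad with probability $O(t^{-c\delta^2/22})$. The number $Y$ of bad rounds up to $n$ therefore satisfies
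$$\mathbb E[Y^2]\le\sum_{t\le n}2t\,\mathbb P(t\text{ is bad})=O\Big(\sum_{t\le n}t^{1-c\delta^2/22}\Big).$$

By (7), in any other round arm $i$ has conditional probability at most $\xi_t+O(1/t)$. Let $\mu_n=\sum_{t\le n}\xi_t+O(\log n)$ be the sum of these deterministic bounds. The number of plays of arm $i$ in such rounds has mean at most $\mu_n$ and second moment at most $\mu_n^2+\mu_n$.

**Part (a).** Here $\mu_n=(11\varepsilon/\delta^2+o(1))\log^2n$ and $\mathbb E[Y^2]=O(n^{2-\varepsilon})$. So for large $n$, $\operatorname{Var}[\hat R_n]\le\mathbb E[N_n^2]=O(n^{2-\varepsilon})$.

On a stochastic bandit, (8) holds with $\Delta_it$ in place of $G_{ti}$, with the probability taken over the losses as well. Repeat the argument with $\Delta_i$ in place of $\delta$ in the definition of a bad round. Round $t$ is then bad with probability $O(1/t)$, and $\mathbb E_\nu[T_i(n)]\le\mu_n+O(\log n)$.

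**Part (b).** The sequence $(c_t)$ is nondecreasing and unbounded, so $\mathbb E[Y^2]=O(1)$. Also $\mu_n=O(c_n\log^2(en))=O(f(n))$. ∎

## B PROOF OF THEOREM 5.2

For $\beta>3/4$, use the algorithm of Section 4 with $c_t=t^{2-2\beta}\log(et)$. Then $\xi_t=t^{1-2\beta}\log^2(et)$ for large $t$. By (8) with $u=t^{\beta-1}/2$, we have $\hat G_t\ge t^\beta/2$ except with probability $e^{-\Omega(\log^2t)}$. By (7), $\mathbb E[N_n]=\tilde O(n^{2-2\beta})$.

Now let $\beta<3/4$. The algorithm will exploit dips on a small fraction of the rounds. The profit lets it stay with the leader even when its estimates are too coarse to confirm the lead.

**Trackers.** A *tracker* is a copy of Exp3.SIX (Neu, 2015) tuned for two arms, one switch and horizon $m$. On any fixed loss sequence, with probability at least $1-\eta$, its loss exceeds that of every action sequence with at most one switch by at most $O(\sqrt m\log(2m/\eta))$. Padding with zero losses and a union bound give the same guarantee for all initial segments at once.

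**The algorithm.** Divide time into epochs $[m,2m)$ with $m=1,2,4,\dots$. Round $t$ of epoch $m$ has one of three types:

- it *explores* a given arm with probability $\xi_t$, for each of the two arms;
- it is a *tracking round* with probability $\phi=m^{1/2-\beta}/2$;
- otherwise it is a *main round*.

Let $\hat L_{tj}$ be the sum of $\ell_{sj}/\xi_s$ over rounds $s\le t$ that explore arm $j$, and let $\hat G_t=\hat L_{t2}-\hat L_{t1}$. Let $\Gamma_t$ be $\max_{s<t}|\hat G_s|$ clipped to $[m^\beta,2m]$, which is nondecreasing in $t$. Set
$$\xi_t=\min\left\{\frac14,\frac{\sqrt m\log^2(2m)}{\Gamma_t}\right\},\qquad w_t=\frac14\sqrt{\sqrt m\,\Gamma_t}.$$

At the start of the epoch, find the $s<m$ that maximises $|\hat G_s|$. The *candidate* $c$ is the arm with the smaller estimated loss at that time, and $\bar c$ is the other arm. Main rounds play $c$, and a fresh tracker plays the tracking rounds.

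Before each round $t$ the algorithm tests whether its own total loss satisfies
$$Z_{t-1}\le\hat L_{t-1,\bar c}-w_t.\tag{9}$$
At the first failure it starts two fresh trackers, one for the main rounds and one for the tracking rounds, and uses them until the epoch ends. Each epoch thus has at most two *segments*.

**Good epochs.** Let $g_t=\ell_{t2}-\ell_{t1}$. Epoch $m$ is *good* if:

- **(G1)** $|\hat L_{sj}-L_{sj}|\le w_t$ for both arms, all $t$ in the epoch and all $s<t$;
- **(G2)** every tracker started in the epoch meets its guarantee with $\eta=m^{-2}$;
- **(G3)** on every subinterval $I$ of the epoch, the sum of $g_t$ over tracking rounds is $\phi\sum_Ig_t\pm\tilde O(\sqrt m)$, and its sum over rounds exploring a given arm is $\sum_I\xi_tg_t\pm\tilde O(\sqrt m)$.

An epoch is good with probability $1-O(m^{-2})$, uniformly over bandits. For (G1), the estimation errors have increments of size $O(\sqrt m)$. Their predictable variation before round $t$ is at most
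$$\sum_{s<t}1/\xi_s=O\big(\Gamma_t\sqrt m/\log^2(2m)\big)=O\big(w_t^2/\log^2(2m)\big).$$
Freedman's inequality, applied for each dyadic range of $\Gamma_t$, bounds the failure probability by $e^{-\Omega(\log^2m)}$. For (G2), note that neither the types of the rounds nor the starting time of a tracker depend on that tracker's randomness. Finally, (G3) follows from Azuma's inequality.

Since $w_t=o(\Gamma_t)$ uniformly as $m\to\infty$, in a good epoch (G1) gives
$$\Gamma_t=(1+o(1))\max\Big\{m^\beta,\ \max_{s<t}|G_s|\Big\}.\tag{10}$$
For large $m$ it follows that $|G_{t-1}|,|G_t|\le2\Gamma_t$. Also $\xi_t=A/\Gamma_t$ with $A=\sqrt m\log^2(2m)$. Summation by parts over an interval $[u,v]$ in the epoch then yields
$$\Big|\sum_{t=u}^v\xi_tg_t\Big|\le4A+2A\sum_{t=u}^{v-1}\Big(1-\frac{\Gamma_t}{\Gamma_{t+1}}\Big)\le4A+2A\log(2m).$$
By (G3), exploration on any such interval costs $\tilde O(\sqrt m)$ against either arm.

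**Worst case.** Consider a good epoch. During its first segment the regret against $c$ grows by at most $\tilde O(\sqrt m)$. After each round of that segment, (9) and (G1) show that the total regret against $\bar c$ is at most $1$. During the second segment the regret against each arm grows by at most $\tilde O(\sqrt m)$.

Thus $\max\{0,\hat R_t\}$ grows by at most $\tilde O(\sqrt m)$ in a good epoch, and by at most $m$ in any epoch. Summing over epochs gives $R_n\le\tilde O(\sqrt n)$.

**Separated bandits.** Fix a bandit in $\mathcal S_\beta$ and a large $m$. With probability $1-O(1/m)$, all epochs $m'\in[\sqrt m,m]$ are good. Assume this event. The gap is bounded below and is eventually at least $t^\beta$, so (G1) and (10) imply that all these epochs have candidate 1. In each of them, the main and exploration rounds cost $\tilde O(\sqrt m)$ against arm 1.

Fix $s\le t<2m$. Let $I$ be a segment of one of these epochs, cut off at round $t$, and let $\phi'\ge\phi$ be its tracking probability. Compare its tracker with arm 1, and with the sequence that switches from arm 1 to arm 2 after round $s$. By (G2) and (G3), the regret against arm 1 on the tracking rounds of $I$ is at most
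$$\min\Big\{0,\ \phi'\sum_{u\in I,\,u>s}g_u\Big\}+\tilde O(\sqrt m)\le\phi\sum_{u\in I,\,u>s}g_u+\tilde O(\sqrt m).$$
There are $O(\log m)$ segments and at most $2\sqrt m$ earlier rounds. Therefore
$$Z_t-L_{t1}\le\phi(G_t-G_s)+\tilde O(\sqrt m).$$

For every round $t$ of epoch $m$, optimising over $s$ and using (10) now gives
$$\begin{aligned}
L_{t-1,2}-Z_{t-1}&\ge(1-\phi)G_{t-1}+\phi\max_{s<t}G_s-\tilde O(\sqrt m)\\
&\ge(1-o(1))\,\frac{m^\beta+m^{1/2-\beta}\Gamma_t}2\ \ge\ (4-o(1))\,w_t,
\end{aligned}$$
where the last step is the inequality of arithmetic and geometric means. By (G1), test (9) passes throughout the epoch, and so arm 2 is played only in exploration and tracking rounds. The expected number of those rounds is $\tilde O(m^{3/2-\beta})$, and the excluded event contributes $O(1)$. Summing over epochs gives $\mathbb E[N_n]=\tilde O(n^{3/2-\beta})$. ∎
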